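# An Electrical Network Perspective on Function-Space Regularization at Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Function-space regularization penalizes the norm of a neural network in the reproducing kernel Hilbert space of its own Neural Tangent Kernel (NTK). So far this norm has been estimated on a few context points and analyzed through the infinite-width limit. We compute it exactly at finite width. If each weight $w$ is regarded as a resistor of conductance $w^2$, the squared norm is the effective conductance between the inputs and the output. We prove this for almost every leaky-ReLU network of non-increasing width. We also prove it for ReLU networks of any fixed depth, almost everywhere in a large neighborhood of a Gaussian initialization, once the input dimension exceeds a multiple of the logarithm of the width. This threshold is sharp in order. The regularizer is therefore weight decay at rates given by voltage drops, and it can be evaluated on the whole input space in nearly linear time. At every width, the resulting flow converges to an exact regularized kernel machine for the kernel it has learned. In wide networks, it first reaches ridge regression under the Gaussian process kernel of the network, rather than under the NTK. We also bound the generalization error in terms of the learned norm.

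## 1. Introduction

A regularizer should limit the complexity of the function that a model computes. Weight decay looks only at the parameters, and parameter vectors of very different sizes can compute the same function. This has motivated penalties defined on the function itself (Benjamin et al., 2019; Bietti et al., 2019).

Chen et al. (2022) proposed to penalize the norm of the network in the reproducing kernel Hilbert space (RKHS) of the NTK. Their algorithm uses the empirical NTK of the current network, estimates the norm on a context set of inputs, and holds the kernel fixed when differentiating. They show that a very wide network whose context is the training set reproduces NTK ridge regression.

This leaves the underlying quantity undetermined. A finite network belongs to the RKHS of its own empirical NTK, so it has an exact norm there, which context sets only estimate from below. What is this norm? Does training with it minimize anything, given that the kernel moves? How does it differ from weight decay?

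In this paper, we answer these questions by identifying the squared norm with an effective conductance. The upper bound follows from the rescaling symmetries of the network. The matching lower bound requires that no other perturbation of the weights preserve the function to first order, and proving this for deep Gaussian networks is the main technical step.

**Contributions.** Theorem 1 gives the formula and the input dimension at which it starts to hold. Theorem 2 finds the objective that training minimizes and proves convergence at every width and depth. Theorem 3 shows that the exact norm selects a different kernel in wide networks than its training-set estimate does. Theorem 4 is a generalization bound that remains valid although the kernel depends on the labels.

## 2. Preliminaries

The training set is $(X,y)=\{(x_\mu,y_\mu)\}_{\mu=1}^N$, the training loss is $\hat L(\theta)=\frac1N\sum_\mu\ell_\mu(f_\theta(x_\mu))$, and $\zeta>0$ is the regularization coefficient. We write $\partial$ for the Clarke subdifferential.

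### 2.1. Networks and Tangent Kernels

We consider networks with $L\ge2$ weight matrices and widths $d_0=d,d_1,\dots,d_{L-1},d_L=1$:

$$h^0=x,\qquad z^l=W_lh^{l-1},\qquad h^l=\sqrt{2/d_l}\,\sigma(z^l),\qquad f_\theta=z^L=a^\top h^{L-1}.\tag{1}$$

Here $\sigma(z)=\max(z,\gamma z)$ with $0\le\gamma<1$, so $\gamma=0$ is the ReLU. The vector $\theta\in\mathbb R^P$ collects all weights. We call the values $\sigma'(z_j)$ *gates*, with the convention $\sigma'(0)=\gamma$.

Let $J(x)$ be the gradient of $f_\theta(x)$ in $\theta$ with the gates frozen. The empirical NTK is $\Theta(x,x')=\langle J(x),J(x')\rangle$. Its RKHS $\mathcal H_\theta$ consists of the functions $\langle J(\cdot),u\rangle$, each normed by the shortest $u$ that represents it. The vector $\bar a=(0,\dots,0,a)$ represents $f_\theta$, so $f_\theta\in\mathcal H_\theta$.

### 2.2. Function-Space Regularization

For a context $Z\subseteq\mathbb R^d$, let $P_Z$ be the orthogonal projection onto $\operatorname{span}\{J(x):x\in Z\}$. Then $v_Z=P_Z\bar a$ is the shortest vector that represents $f_\theta$ on $Z$. For finite $Z$,

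$$v_Z=J(Z)^\top\Theta(Z,Z)^+f_\theta(Z),\qquad\|v_Z\|^2=f_\theta(Z)^\top\Theta(Z,Z)^+f_\theta(Z).\tag{2}$$

The second expression is the penalty of Chen et al. (2022), and their update direction is $-\nabla\hat L-2\zeta v_Z$. The exact norm is $\|f_\theta\|_{\mathcal H_\theta}=\|v_{\mathbb R^d}\|$. Some context of at most $P$ points attains it.

### 2.3. Rescalings and Electrical Networks

View the network as a graph whose nodes are the input coordinates, the hidden units and the output. Let $w_{ji}$ be the weight on the edge $i\to j$, and let $w_j$ be the vector of weights entering $j$.

For a function $U$ on the nodes that vanishes on the inputs, define $\theta[U]\in\mathbb R^P$ by $\theta[U]_{ji}=(U_j-U_i)w_{ji}$. Replacing each $w_{ji}$ by $e^{U_j-U_i}w_{ji}$ multiplies $f_\theta$ by $e^{U_{\rm out}}$ and preserves the signs of all preactivations. We call this a *rescaling* when $U_{\rm out}=0$. Differentiating gives

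$$\langle g,\theta[U]\rangle=U_{\rm out}\,f_\theta(x)\tag{3}$$

for $g=J(x)$. Taking limits and convex combinations gives the same identity for every $g\in\partial_\theta f_\theta(x)$.

The *charge* of a hidden unit is $Q_j=\mathrm{in}_j-\mathrm{out}_j$, where $\mathrm{in}_j$ and $\mathrm{out}_j$ are the sums of its squared incoming and outgoing weights. We have $\nabla Q_j=2\theta[1_j]$ and $Q_j=\langle\theta,\theta[1_j]\rangle$.

Give each edge the conductance $w_{ji}^2$. By Dirichlet's principle, the *effective conductance* between the inputs and the output is

$$G(\theta)=\min\Big\{\sum_{i\to j}w_{ji}^2(U_j-U_i)^2:\ U_{\rm in}=0,\ U_{\rm out}=1\Big\}.\tag{4}$$

By truncation, there is a minimizer $V$, the *voltage*, with values in $[0,1]$. The vector $v(\theta)=\theta[V]$ is unique and satisfies $\|v\|^2=G$. Minimizers are characterized by Kirchhoff's law,

$$\langle v,\theta[1_j]\rangle=0\quad\text{for every hidden unit }j.\tag{5}$$

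## 3. Exact Function-Space Regularization for Neural Networks

In the *Gaussian setting*, $\gamma=0$, all hidden widths equal $m\ge2$, and $\theta^0$ has independent $\mathcal N(0,1)$ entries. We write $n=\min(d,m)$.

**Theorem 1** *Every network satisfies*

$$\|f_\theta\|^2_{\mathcal H_\theta}\le G(\theta),\tag{6}$$

*and equality implies $v_{\mathbb R^d}=v$.*

*(a) Equality holds for almost every $\theta$ if $\gamma>0$ and $d\ge d_1\ge\dots\ge d_{L-2}\ge2$. The same is true for every $\gamma$ if $L=2$ and $d\ge2$.*

*In the Gaussian setting, the following hold for constants $c,C>0$ that depend only on $L$.*

*(b) Let $\mathcal B$ be the open set of all rescalings of parameters with $\max_{l<L}\|W_l-W_l^0\|_{\rm op}<c\sqrt n$ and arbitrary readout $a$. If $n\ge C\log m$, then with probability at least $1-e^{-cn}$, equality holds at $\theta^0$ and at almost every $\theta\in\mathcal B$.*

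*(c) If $L\ge3$ and $d\le c\log m$, then (6) is strict at $\theta^0$ with probability tending to one as $m\to\infty$.*

**Proof** See Appendices A.1 and A.2. ■

When $d\ge m$, the radius of $\mathcal B$ is of order $\sqrt m$. This is enough to change the hidden features by a constant amount, so part (b) is not confined to the linearized regime.

Theorem 1 identifies training under the exact norm with the *electrical flow*

$$\dot\theta\in-\partial\hat L(\theta)-2\zeta v(\theta),\qquad v_{ji}=(V_j-V_i)\,w_{ji}.\tag{7}$$

In words, each weight decays at a rate equal to $2\zeta$ times the voltage drop across it. The field $-\nabla\hat L-2\zeta v_{\mathbb R^d}$ is discontinuous, so we take its solutions in Filippov's sense, which ignores null sets. Where $v$ is continuous, these are exactly the solutions of (7): everywhere in case (a), and within $\mathcal B$ in case (b). The next theorem holds for (7) with arbitrary widths.

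**Theorem 2** *Let the training inputs be distinct, and let the losses $\ell_\mu$ be nonnegative, convex and real analytic. Suppose that no nonempty set of hidden units has zero total charge at initialization, as is true for almost every initialization. Then solutions of (7) exist for all time, $v$ is continuous near them, and each solution has the following properties.*

*(i) All charges are conserved, and $\mathcal E=\hat L+\zeta\|a\|^2$ satisfies $\dot{\mathcal E}=-\|\dot\theta\|^2$ at almost all times.*

*(ii) The parameters converge to a point $\theta_*$.*

*(iii) Let $\Theta_*$ be the empirical NTK at $\theta_*$, with each $J(x_\mu)$ replaced by a suitable $g_\mu\in\partial_\theta f_{\theta_*}(x_\mu)$, and let $\mathcal H_*$ be its RKHS. Then, as functions on $\mathbb R^d$,*

$$f_{\theta_*}=\operatorname*{arg\,min}_{f\in\mathcal H_*}\ \frac1N\sum_\mu\ell_\mu(f(x_\mu))+\zeta\|f\|^2_{\mathcal H_*}.$$

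*Moreover, $\|f_{\theta_*}\|^2_{\mathcal H_*}=f_{\theta_*}(X)^\top\Theta_*(X,X)^+f_{\theta_*}(X)=G(\theta_*)$.*

**Proof** See Appendix A.3. ■

The square and logistic losses are both covered. The replacement in (iii) matters only when a preactivation vanishes on a training input.

Part (i) says that the method is weight decay on the readout, constrained to a level set of the charges. This has an unexpected consequence in wide networks. Let $K(x,x')$ be the infinite-width limit of $\langle h^{L-1}(x),h^{L-1}(x')\rangle$ at initialization, known as the neural network Gaussian process (NNGP) kernel.

**Theorem 3** *Consider the Gaussian setting with the square loss, distinct unit-norm inputs and $|y_\mu|\le1$. Given $L,\zeta,\varepsilon,\delta$, there are $c',C'>0$ with $c'C'\ge2/\zeta$ for which the following holds whenever $n\ge C'\log(mN)$. For each unit vector $x$, with probability at least $1-\delta$, every solution of (7) from $\theta^0$ stays in $\mathcal B$ until time $c'n$, and*

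$$\big|f_{\theta_t}(x)-K(x,X)\big(K(X,X)+\zeta NI\big)^{-1}y\big|\le\varepsilon\qquad\text{for }\ \zeta^{-1}\log m\le t\le c'n.\tag{8}$$

*Furthermore, the kernel learned as $t\to\infty$ satisfies*

$$y^\top\big(\Theta_*(X,X)+\zeta NI\big)^{-1}y\le y^\top\big(K(X,X)+\zeta NI\big)^{-1}y+\varepsilon.\tag{9}$$

**Proof** See Appendix A.4. ■

This does not contradict Chen et al. (2022), who fix the context and then increase the width. It shows that the limits of large width and exhaustive context do not commute.

The norm alone cannot control generalization, because a rescaling can send $\|a\|$, and hence $G$, to zero without changing the function. Conservation of charge rules this out. Write $\kappa=\prod_{l<L}\sqrt{2/d_l}$, where the product runs over the hidden layers.

**Theorem 4** *Let the examples be i.i.d. with $\|x\|\le1$. Let $R$ and $\hat R$ be the population and empirical risks for a $1$-Lipschitz loss with values in $[0,1]$. Fix $D\ge0$ and $\Lambda>0$. With probability at least $1-\delta$, every $\theta$ with $\sum_j|Q_j|\le D$ and $G(\theta)\le\Lambda^2$ satisfies*

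$$R(f_\theta)-\hat R(f_\theta)\le\frac{11\,\kappa L\Lambda\,(D+L\Lambda^2)^{(L-1)/2}}{\sqrt N}+\sqrt{\frac{\log(1/\delta)}{2N}}.$$

**Proof** See Appendix A.5. ■

At the limit in Theorem 2, $D$ is fixed by the initialization. The conductance is the squared norm under the learned kernel, and it is at most $\max_\mu\ell_\mu(0)/\zeta$.

### 3.1. Optimization Objective and Computational Cost

Equation (5) is a symmetric diagonally dominant system with $O(P)$ nonzero entries. The solver of Spielman and Teng (2014) therefore gives $v$ to within $\varepsilon\|a\|$ in $P\operatorname{polylog}(P)\log(1/\varepsilon)$ operations. No context points, Jacobians or kernel inversions are needed.

**Algorithm 1** Training with the exact function-space norm

```
1: for each training iteration do
2:     Solve Kirchhoff's equations (5) for the voltages V
3:     Compute the loss gradient g
4:     For each edge i → j, set w_ji ← w_ji − η (g_ji + 2ζ (V_j − V_i) w_ji)
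5: end for
```

The objective $\mathcal E$ also governs finite contexts. If $Z\supseteq X$, then wherever the network is differentiable,

$$-\nabla\hat L-2\zeta v_Z=-P_Z\nabla\mathcal E.$$

This identity uses only the linearity of the readout, so it holds for any hidden architecture. The direction vanishes for all contexts $X\cup\{x\}$ exactly when it vanishes for $Z=\mathbb R^d$.

## 4. Related Work

**Function-Space Regularization.** Triki et al. (2018) show that $L_2$ norms of deep ReLU networks are NP-hard to compute in the worst case. Bietti et al. (2019) work with upper and lower bounds on an RKHS norm. The homogeneity identity behind (3) is standard. Liang et al. (2019) and Zhang et al. (2019) use it to relate the Fisher and Gauss–Newton norms of $\theta$ to the outputs. Whittle et al. (2026) propose a geodesic penalty for wide feature-learning networks. We know of no earlier formula for $\|f_\theta\|_{\mathcal H_\theta}$.

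**Training Dynamics.** Conservation of the charges under gradient flow is due to Du et al. (2018). Ordinary weight decay drives the charges to zero (Kunin et al., 2021) and shrinks the infinite-width NTK to zero (Lewkowycz and Gur-Ari, 2020). Stock et al. (2022) use graph Laplacians to study function-preserving rescalings. Theorem 2(iii) is a regularized counterpart of the result of Lyu and Li (2020) that limits of gradient flow are support vector machines for their own tangent kernel. Training only the readout is known to give the NNGP kernel (Lee et al., 2019). In Theorem 3, all layers are trained.

**Identifiability.** Rolnick and Kording (2020) recover weights from intersections of the zero sets of hidden units, and Lemmas 1 and 2 are infinitesimal versions of that idea. Phuong and Lampert (2020) and Grigsby et al. (2023) construct ReLU networks with no hidden symmetries, and the latter estimate experimentally how often random networks have this property. For bias-free Gaussian networks, our proof establishes its first-order form with high probability and locates the threshold $d\asymp\log m$. The local linearity used in Lemma 3 also underlies the adversarial examples of Bartlett et al. (2021).

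## 5. Worked Examples

### 5.1. Balanced Networks

If all charges vanish, the voltage $l/L$ on layer $l$ satisfies (5). Hence $v=\theta/L$ and $G=\|\theta\|^2/L^2$. The exceptional null sets in Theorem 1 are invariant under rescaling, so they do not exclude balanced networks. On the balanced networks that the theorem covers, exact function-space regularization is ordinary weight decay.

### 5.2. One Hidden Layer

The series and parallel laws give

$$G=\sum_j\frac{a_j^2\|w_j\|^2}{a_j^2+\|w_j\|^2}.$$

In terms of the amplitudes $c_j=|a_j|\|w_j\|$, the penalty that training minimizes is

$$\|a\|^2=\frac12\sum_j\Big(\sqrt{Q_j^2+4c_j^2}-Q_j\Big).$$

It behaves like the ridge penalty $\sum_jc_j^2/Q_j$ for large positive charges and like the path norm $\sum_jc_j$ for small ones.

At a limit of the flow, $V_jw_j$ lies in the span of the training inputs, and $V_j>0$ whenever $a_j\ne0$. Every contributing unit thus ends in that span. When $N\ll d$, typical units start nearly orthogonal to it, so the flow learns features at every width.

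### 5.3. Wide Networks at Initialization

By (5), $G=\langle v,\bar a\rangle=\sum_ja_j^2(1-V_j)$. Lemma 4 gives $V_j=O(\log m/n)$ with high probability. If $n/\log m\to\infty$, the squared norm at initialization is therefore $(1+o(1))m$.

In contrast, projecting $a$ onto the span of the features of a fixed context $Z$ shows that $\mathbb E\|v_Z\|^2\le|Z|$. A context much smaller than the width sees a vanishing fraction of the norm.

## 6. Conclusion

We identified the squared tangent-kernel norm of a finite network with an effective conductance, and derived from this an exact algorithm, its objective and its limits.

Several questions remain open. The formula concerns the exact norm, and we have not determined how many random context points approximate it. For deep ReLU networks outside $\mathcal B$, the flow (7) may differ from the flow of the exact norm. Its limits need not be global minima. Finally, under standard Gaussian initialization, Theorem 4 gives a width-independent bound only for one hidden layer.

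# Supplementary Material

## A. Proofs and Derivations

### A.1. From Symmetries to the Norm

By (3), every $\theta[U]$ with $U_{\rm out}=1$ represents $f_\theta$. This proves (6). The shortest representative is unique, so equality forces $v_{\mathbb R^d}=v$.

Call $\theta$ *regular* if every $u$ with $\langle J(\cdot),u\rangle\equiv0$ is a linear combination of the vectors $\theta[1_j]$, where $j$ ranges over the hidden units. Any representative of $f_\theta$ differs from $\bar a=\theta[1_{\rm out}]$ by such a $u$. For regular $\theta$, the representatives are thus exactly the vectors in (4), and equality holds in (6).

Let $b_j=\partial f_\theta/\partial h_j$, computed with frozen gates. Call $x$ a *simple zero* of the hidden unit $j$ if $z_j(x)=0$, no other hidden preactivation vanishes at $x$, $\nabla_xz_j(x)\ne0$, and $b_j(x)\ne0$.

**Lemma 1** *Suppose that every hidden unit $j$, in layer $l$ say, has a simple zero, and that the vectors $h^{l-1}(x)$ at its simple zeros span $w_j^\perp$. Then $\theta$ is regular.*

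**Proof** Let $\langle J(\cdot),u\rangle\equiv0$, and assume inductively that $u$ vanishes on the weight matrices before layer $l<L$. Near a simple zero $x$ of a unit $j$ in layer $l$, all other gates are constant. Hence

$$\langle J(x'),u\rangle=\sqrt{2/d_l}\;b_j(x)\,\sigma'(z_j(x'))\;u_j^\top h^{l-1}(x')+\text{a continuous function of }x'.$$

Comparing the limits from the two sides of $\{z_j=0\}$ gives $u_j^\top h^{l-1}(x)=0$. By the spanning assumption, $u_j=\alpha_jw_j$ for a scalar $\alpha_j$. Subtracting $\sum_j\alpha_j\theta[1_j]$ makes $u$ vanish on layer $l$ and leaves earlier layers unchanged.

After the last step, $u$ is supported on the readout and $u^\top h^{L-1}\equiv0$. At a simple zero of a unit $j$ in layer $L-1$, the coordinate $h_j$ is not differentiable, while all other coordinates are. Its coefficient must vanish, so $u=0$. ■

**Proof of Theorem 1(a)** For almost every $\theta$, the matrices $W_1,\dots,W_{L-2}$ have full row rank. For $l\le L-2$, the map $x\mapsto h^l(x)$ is then open and surjective.

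Fix any choice of gates. For a hidden unit $j$ in layer $l$, the input gradient of $z_j$ is $A^\top w_j$, where $A$ has rank $d_{l-1}\ge2$. Neither $A$ nor the gradient of any other unit in layers up to $l$ depends on $w_j$. So, for almost every $\theta$, these gradients are nonzero and pairwise linearly independent. Each $b_j$ is a nonzero polynomial in $\theta$. There are finitely many choices of gates, so we may assume that all these properties hold, with $b_j\ne0$, for all of them.

The points where two hidden preactivations vanish then lie in a finite union $S$ of subspaces of codimension two. Take a ball around any zero of $z_j$. Since $z_j$ is an open map, it takes both signs there. The complement of $S$ in the ball is dense and connected, so it contains a zero of $z_j$, and this zero is simple.

Simple zeros are therefore dense in $\{z_j=0\}$, which $h^{l-1}$ maps onto $w_j^\perp$. Lemma 1 applies. For $L=2$, the argument does not use $\gamma>0$. ■

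### A.2. Deep Gaussian Networks

Assume $L\ge3$, since part (a) covers $L=2$. A *triple* consists of a hidden unit $j$ in a layer $l\ge2$ and two distinct units $k,k'$ in layer $l-1$.

**Lemma 2** *Fix a subspace $E\subseteq\mathbb R^d$ of dimension $p$, with $3\le p\le m$. Outside a fixed null set of parameters, $\theta$ is regular whenever every triple has a common zero in $E$ at which each hidden layer has at least $p$ positive preactivations.*

**Proof** *Generic parameters.* Choose a set $\mathcal A$ with at least $p$ units in each hidden layer. Freeze the gates to one on $\mathcal A$ and to zero elsewhere. The preactivation of a hidden unit $i\notin\mathcal A$ becomes a linear form $\psi_i$ on $E$.

For almost every choice of the weights entering $\mathcal A$, all the frozen feature maps have rank $p$ on $E$. These maps do not involve the vectors $w_i$ with $i\notin\mathcal A$. Hence, for almost every $\theta$, any $p$ or fewer of the forms $\psi_i$ are linearly independent. Each $b_i$ is also a nonzero polynomial. We assume independence and $b_i\ne0$ for all of the finitely many sets $\mathcal A$.

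*Isolating the zeros.* Let $x_1$ be the given common zero of a triple. Let $\mathcal A$ and $T$ be the sets of hidden units that are positive and zero there. The forms $\psi_i$, $i\in T$, all vanish at $x_1\ne0$. So $|T|<p$, and these forms are independent. Near $x_1$ in $E$,

$$z_i=\psi_i+\sum_{i'\in T}c_{ii'}\,(z_{i'})_+\qquad(i\in T),$$

with constants $c_{ii'}$ that vanish unless $i'$ lies in an earlier layer than $i$.

Given small numbers $t_i$, choose $x$ near $x_1$ with $\psi_i(x)=t_i-\sum_{i'}c_{ii'}(t_{i'})_+$. Induction over the layers gives $z_i(x)=t_i$. We can thus keep any subset of $T$ at zero and make the rest negative.

Keeping a single unit at zero gives a simple zero, and every hidden unit belongs to a triple. For a first-layer unit, all nearby points of $w_j^\perp\subseteq\mathbb R^d$ are simple zeros too, so they span $w_j^\perp$.

*Deeper units.* Let $j$ lie in layer $l\ge2$, and let $u$ be orthogonal to $h^{l-1}(x)$ at every simple zero of $j$. Fix $k,k'$. By the previous step there is a point $x_0$ where exactly $z_j,z_k,z_{k'}$ vanish and the positive units are $\mathcal A$. Choose $e_j,e_k,e_{k'}\in E$ dual to $\psi_j,\psi_k,\psi_{k'}$, and put

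$$x(s,s')=x_0+se_k+s'e_{k'}-\sqrt{2/m}\,(w_{jk}s_++w_{jk'}s'_+)\,e_j.$$

For small nonzero $s,s'$, this is a simple zero of $j$ with $z_k=s$ and $z_{k'}=s'$.

Near $x_0$, the coordinates other than $k,k'$ contribute a linear form $\varphi$ to $u^\top h^{l-1}$. Therefore

$$\big(u_k-\varphi(e_j)w_{jk}\big)s_++\big(u_{k'}-\varphi(e_j)w_{jk'}\big)s'_+$$

is an affine function of $(s,s')$ near the origin. Both coefficients must vanish, so $u_kw_{jk'}=u_{k'}w_{jk}$. This holds for every pair $k,k'$, so $u$ is a multiple of $w_j$. Lemma 1 applies. ■

**Lemma 3** *There are $c_0,c,C>0$, depending only on $L$, with the following property. Let $p=\lfloor c_0n\rfloor$, and let $E$ be the span of the first $p$ coordinates. If $n\ge C\log m$, then with probability at least $1-e^{-cn}$, every $\theta\in\mathcal B$ satisfies the condition on triples in Lemma 2.*

**Proof** We use standard net arguments, Bernstein's inequality, Gaussian concentration and Dudley's inequality (Vershynin, 2018). The constant $C_1$ depends only on $L$ and may change between lines. We choose first a small radius $\rho$, then $c_0\le1/8$, and finally $c$ and $C$. Each layer is analyzed conditionally on the earlier ones, on the event that their estimates hold.

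*Step 1: the features are locally almost linear.* Except with probability $e^{-\Omega(m)}$, the operator norms of $W_1^0|_E,W_2^0,\dots,W_{L-1}^0$ are at most $3\sqrt m$. All feature maps are then $C_1$-Lipschitz on $E$.

Fix a unit vector $x_*\in E$. Let $A_l$ be the linear map on $E$ obtained from $h^l$ by freezing the gates at $x_*$, so that $A_lx_*=h^l(x_*)$. Put

$$r_l(u)=h^l(x_*+u)-h^l(x_*)-A_lu.$$

We claim that, except with probability $e^{-\Omega(m)}$, all $l<L$ satisfy

$$\tfrac12I\preceq A_l^\top A_l\preceq\tfrac32I,\qquad\sup_{u\in E,\ \|u\|\le\rho}\|r_l(u)\|\le C_1\rho^{9/8}.\tag{10}$$

Fix $u$. For a row $w$ of $W_l^0$, set $s_0=w^\top h^{l-1}(x_*)$, $s_1=w^\top A_{l-1}u$ and $s_2=w^\top r_{l-1}(u)$. By symmetry, $2\,\mathbb E[1_{s_0>0}s_1^2]=\|A_{l-1}u\|^2$. Bernstein's inequality gives $\|A_lu\|^2=(1\pm\frac1{10L})\|A_{l-1}u\|^2$, except with probability $e^{-\Omega(m)}$. A $1/4$-net of the unit sphere of $E$ yields the first claim.

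For the second claim, take $\|u\|\le\rho$ and use

$$|\sigma(s_0+s_1+s_2)-\sigma(s_0)-1_{s_0>0}s_1|\le|s_2|+|s_1|1_{|s_0|\le|s_1|}.$$

Here $\operatorname{Var}s_0\ge1/2$ and $\operatorname{Var}s_1\le2\rho^2$. By Cauchy–Schwarz,

$$\mathbb E[s_1^21_{|s_0|\le|s_1|}]\le\mathbb E[s_1^21_{|s_0|\le\sqrt\rho}]+\mathbb E[s_1^4]/\rho\le C_1\rho^{9/4}.$$

Bernstein's inequality now gives $\|r_l(u)\|\le2\|r_{l-1}(u)\|+C_1\rho^{9/8}$, except with probability $e^{-c(\rho)m}$. We have $r_0=0$, and each $r_l$ is $C_1$-Lipschitz. A $\rho^{9/8}$-net of the ball has at most $(3\rho^{-1/8})^p$ points. For small $c_0$, a union bound proves (10).

*Step 2: each preactivation is locally almost linear.* For a hidden unit $i$ in layer $l$, let $g_i=A_{l-1}^\top w_i$. Then

$$z_i(x_*+u)-g_i^\top u=z_i(x_*)+w_i^\top r_{l-1}(u).$$

The first term is at most $\rho^2\sqrt p$ in absolute value, except with probability $2e^{-\rho^4p/3}$. The set $\{r_{l-1}(u):\|u\|\le\rho\}$ has radius at most $C_1\rho^{9/8}$, and its covering number at scale $t$ is at most $(1+C_1\rho/t)^p$. Dudley's inequality and concentration give

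$$\sup_{\|u\|\le\rho}|z_i(x_*+u)-g_i^\top u|\le C_1\rho^{9/8}\sqrt{p\log(1/\rho)},\tag{11}$$

except with probability $e^{-\Omega(p)}$.

For a triple, reveal $g_k,g_{k'},g_j$ in this order. By (10), except with probability $e^{-\Omega(p)}$, each has norm at most $2\sqrt p$ and lies at distance at least $\sqrt p/2$ from the span of its predecessors. Let $M$ be the matrix with these three rows. The product of its singular values is at least $p^{3/2}/8$, and the product of the largest two is at most $6p$. Hence $\|M^+\|_{\rm op}\le48/\sqrt p$.

There are at most $Lm^3$ triples. When $n\ge C\log m$, all these estimates hold simultaneously with the required probability.

*Step 3: common zeros survive perturbation.* Let $r=\max_{l<L}\|W_l-W_l^0\|_{\rm op}\le\sqrt m$. From

$$z^l_\theta-z^l_{\theta^0}=W_l(h_\theta^{l-1}-h^{l-1}_{\theta^0})+(W_l-W_l^0)h^{l-1}_{\theta^0},$$

induction gives, for $l<L$,

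$$\|z^l_\theta(x)-z^l_{\theta^0}(x)\|\le C_1r\,\max_{0\le l'<l}\|h^{l'}_{\theta^0}(x)\|.\tag{12}$$

Put $F(u)=(z_k,z_{k'},z_j)(x_*+u)$, evaluated at $\theta$. If $\rho$ and then $c$ are small enough and $r<c\sqrt n$, then (11) and (12) give $\|F(u)-Mu\|\le\rho\sqrt p/48$ for $\|u\|\le\rho$.

The continuous map $u\mapsto-M^+(F(u)-Mu)$ thus sends this ball into itself. By Brouwer's theorem it has a fixed point. Applying $M$ shows that $F(u)=0$ there.

*Step 4: enough units are positive.* At $\theta^0$, at least $m/4$ coordinates of each hidden $z^l(x_*)$ exceed $1/10$, except with probability $e^{-\Omega(m)}$. Moving to $\theta$ and $x_*+u$ changes this vector by at most $C_1(\rho\sqrt m+r)\le\sqrt m/30$. At most $m/9$ of those coordinates become nonpositive, so at least $m/8\ge p$ remain positive.

Finally, rescalings preserve all signs, so the conclusion extends to all of $\mathcal B$. ■

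Lemmas 2 and 3 prove Theorem 1(b), since $\theta^0$ almost surely avoids the fixed null set.

**Proof of Theorem 1(c)** Let $o=m^{-1/2}(1,\dots,1)$. For a unit vector $x$, we have $\mathbb E\,o^\top h^1(x)=1/\sqrt\pi$. By concentration and a net, with probability tending to one, $h^1$ is $3\sqrt2$-Lipschitz and $o^\top h^1(x)\ge1/4$ on the whole unit sphere.

Write a second-layer row as $\xi o+w^\perp$, where the two terms are independent. By Dudley's and Markov's inequalities, $\sup_{\|x\|=1}|(w^\perp)^\top h^1(x)|\le C_1\sqrt d$ with probability at least $1/2$. If also $\xi<-4C_1\sqrt d$, the unit is negative on every nonzero input.

This happens with probability at least $e^{-C_2d}$ for a constant $C_2$, independently across the $m$ rows. For $d\le c\log m$, such a unit therefore exists with probability tending to one.

The coordinates of $J(x)$ on the edges of this unit vanish for every $x$, so deleting them from $v$ gives another representative of $f_\theta$. Each coordinate of $v$ is a rational function of $\theta$. It is nonzero when all weights equal one, because the voltage is then constant on layers and strictly increasing. So it is nonzero almost surely, and the new representative is strictly shorter. ■

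### A.3. Training Dynamics

**Proof of Theorem 2** Let $Q_j^0$ be the initial charges, and let $\mathcal M=\{\theta:Q_j=Q_j^0\text{ for all }j\}$. Let $\mathcal U$ be the open set on which every hidden unit is connected to an input or to the output through nonzero weights. On $\mathcal U$, the system (5) is nonsingular, so $V$ and $v$ are rational functions without poles.

A connected component consisting only of hidden units has total charge zero, since each of its edges is counted once with each sign. Hence $\mathcal M\subset\mathcal U$. The total charge of any nonempty set of hidden units is a nonzero polynomial, so the hypothesis holds almost everywhere.

On $\mathcal U$, the right side of (7) is upper semicontinuous with nonempty compact convex values, so local solutions exist. Clarke's calculus gives

$$\partial\hat L(\theta)\subseteq\frac1N\sum_\mu\ell_\mu'(f_\theta(x_\mu))\,\partial_\theta f_\theta(x_\mu).\tag{13}$$

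By (3) and (5), $\dot\theta$ is orthogonal to every $\nabla Q_j=2\theta[1_j]$. Solutions therefore stay in $\mathcal M$.

On $\mathcal U$, define

$$\tilde{\mathcal E}=\hat L+\zeta\|a\|^2+\zeta\sum_jV_j\,(Q_j-Q_j^0).$$

On $\mathcal M$ this equals $\mathcal E$, and the gradient of its last two terms is

$$2\zeta\Big(\theta[1_{\rm out}]+\sum_jV_j\theta[1_j]\Big)=2\zeta v.$$

Thus $\dot\theta\in-\partial\tilde{\mathcal E}(\theta)$.

Near any compact subset of $\mathcal U$, the function $\tilde{\mathcal E}$ is Lipschitz and definable in the o-minimal structure $\mathbb R_{\rm an}$. We use two published facts about such a function $H$.

- *Chain rule* (Davis et al., 2020). Along an absolutely continuous curve, at almost every time, $\dot H=\langle g,\dot\theta\rangle$ for all $g\in\partial H$.
- *Kurdyka–Łojasiewicz inequality* (Bolte et al., 2007). For a compact set and a level $H_\infty$, there is an increasing continuous $\chi$ on some $[0,\tau)$, continuously differentiable on $(0,\tau)$, such that $\chi'(H-H_\infty)\|g\|\ge1$ on that set whenever $g\in\partial H$ and $0<H-H_\infty<\tau$.

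The chain rule gives $\dot{\mathcal E}=-\|\dot\theta\|^2$, so $\|a\|$ is bounded. The charges of layer $l$ sum to $\|W_l\|_F^2-\|W_{l+1}\|_F^2$, so all weights are bounded. The solution stays in a compact subset of $\mathcal M$ and exists for all time. This proves (i).

Let $\mathcal E_\infty$ be the limit of $\mathcal E$. If it is reached in finite time, the solution is constant afterwards. Otherwise, $-\frac{d}{dt}\chi(\mathcal E-\mathcal E_\infty)\ge\|\dot\theta\|$ at almost all large times, so the curve has finite length. This proves (ii).

Since $\dot\theta\to0$ along a sequence of times and the subdifferential has a closed graph, $0\in\partial\tilde{\mathcal E}(\theta_*)$. By (13), there are $g_\mu\in\partial_\theta f_{\theta_*}(x_\mu)$ with

$$\frac1N\sum_\mu\ell_\mu'(f_{\theta_*}(x_\mu))\,g_\mu+2\zeta v=0.$$

By (3), $v$ represents $f_{\theta_*}$ at every input, also with these modified features. The display therefore says that $v$ minimizes the strictly convex function $u\mapsto\frac1N\sum_\mu\ell_\mu(\langle g_\mu,u\rangle)+\zeta\|u\|^2$. It also shows that $v$ lies in the span of the $g_\mu$, so $v$ is the shortest representative both on $X$ and on $\mathbb R^d$. This proves (iii). ■

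### A.4. Wide Networks

**Lemma 4** *Suppose that $\mathrm{in}_j\ge d/4$ in the first layer and $\mathrm{in}_j\ge m/4$ in the other hidden layers. Suppose also that $\mathrm{out}_j\le4m$ in layers $1,\dots,L-2$. Then every hidden voltage satisfies $V_j\le C_L\|a\|_\infty^2/n$, where $C_L$ depends only on $L$.*

**Proof** Put $\Delta_L=1$ and $\Delta_l=\Delta_{l+1}\max_j\mathrm{out}_j/\mathrm{in}_j$, with the maximum taken over layer $l$. The assumptions give $\Delta_l\le16^L\|a\|_\infty^2/n$ for $l<L$.

Let $U=\Delta_1+\dots+\Delta_l$ on layer $l$. This function is superharmonic, because $\mathrm{in}_j\Delta_l-\mathrm{out}_j\Delta_{l+1}\ge0$. It dominates $V$ at the inputs and the output. The maximum principle gives $V\le U$. ■

**Proof of Theorem 3** The constant $C_1$ and all implied constants depend only on $L,\zeta,\delta$. We choose a small $\eta$, then $c'$, then $C'$.

*Initialization.* With probability at least $1-\delta$, the hypothesis of Theorem 2 holds, together with the following.

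- $\|W_l^0\|_{\rm op}\le3\sqrt m$ for $2\le l<L$.
- $\|a^0\|\le2\sqrt m$, $\|a^0\|_\infty^2\le C_1\log m$, and $\hat L(\theta^0)\le C_1$.
- The sums $\mathrm{in}_j$ and $\mathrm{out}_j$ appearing in Lemma 4 are within a factor of two of their means.
- On $X\cup\{x\}$, all features have norm at most $2$, and the inner products of the last features are within $\eta$ of $K$.

The last item is the kernel concentration theorem of Daniely et al. (2016), for which width of order $L^2\eta^{-2}\log(LN/\delta)$ suffices. The others are standard Gaussian estimates and Markov's inequality.

Write $\dot\theta=-g-2\zeta v$ with $g\in\partial\hat L$. By (3),

$$\langle g,v\rangle=\frac2N\sum_\mu(f_\theta(x_\mu)-y_\mu)f_\theta(x_\mu)\ge\hat L-1.$$

The chain rule gives $\frac d{dt}\hat L\le-2\zeta(\hat L-1)$. Hence $\hat L\le C_1$ at all times.

*A change of variables.* Put $\lambda_j(t)=\exp(2\zeta\int_0^tV_j)$ at hidden units, and $\lambda=1$ at the inputs and the output. The rescaled weights $\tilde w_{ji}=w_{ji}\lambda_j/\lambda_i$ compute the same function and satisfy

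$$\dot{\tilde\theta}=-\Gamma\tilde g-2\zeta(0,\dots,0,\tilde a),\qquad\tilde g\in\partial\hat L(\tilde\theta),\quad\Gamma=\operatorname{diag}\big((\lambda_j/\lambda_i)^2\big).\tag{14}$$

Consider times $t\le c'n$ up to the first time at which some $\lambda_j$ reaches $1+\eta$ or some hidden displacement $\|\tilde W_l-W_l^0\|_F$ reaches $\eta\sqrt n$.

By (12), the rescaled features on $X\cup\{x\}$ have moved by $O(\eta)$. The readout component of $\tilde g$ is therefore bounded, and (14) gives

$$\|\tilde a_t-e^{-2\zeta t}a^0\|\le C_1.\tag{15}$$

Backpropagation bounds each hidden-layer component of $\tilde g$ by $C_1\|\tilde a\|/\sqrt m$, for any choice of gates. Integrating and using (15),

$$\|\tilde W_l-W_l^0\|_F\le C_1(1+t/\sqrt m)\le C_1(1+c'\sqrt n).$$

For small $\eta$, the assumptions of Lemma 4 hold at $\theta_t$. With (15), this gives $V_j\le C_1(1+e^{-4\zeta t}\log m)/n$, and so

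$$\log\lambda_j\le C_1(t+\log m)/n\le C_1(c'+1/C').$$

For small $c'$ and large $C'$, neither stopping threshold is reached. The estimates thus hold for all $t\le c'n$. Taking $\eta<c$ gives $\theta_t\in\mathcal B$.

*The readout.* Let $h_0$ be the initial last-layer features, and let $a^\star$ minimize

$$F(a)=\frac1N\sum_\mu(a^\top h_0(x_\mu)-y_\mu)^2+\zeta\|a\|^2.$$

For $t\ge t_1=(\log m)/(4\zeta)$, (15) gives $\|\tilde a_t\|\le C_1$. Equation (14) then reads $\dot{\tilde a}=-\nabla F(\tilde a)+O(\eta)$. Since $F$ is $2\zeta$-strongly convex,

$$\|\tilde a_t-a^\star\|\le C_1\big(e^{-2\zeta(t-t_1)}+\eta\big).$$

For $\zeta^{-1}\log m\le t\le c'n$ and large $C'$, the right side is $O(\eta)$. Hence

$$f_{\theta_t}(x)=h_0(x)^\top a^\star+O(\eta),\qquad\mathcal E(\theta_t)=F(a^\star)+O(\eta).$$

The leading terms are the ridge prediction and the optimal ridge objective for the kernel of $h_0$. After division by $N$, its Gram matrix is within $\eta$ of $K(X,X)/N$ in operator norm. Replacing this kernel by $K$ changes both quantities by $O(\eta)$, which proves (8).

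For any kernel $k$, the optimal ridge objective is $\zeta y^\top(k(X,X)+\zeta NI)^{-1}y$. By Theorem 2 and the inequality $G\le\|a\|^2$, its value for $\Theta_*$ is

$$\hat L(\theta_*)+\zeta G(\theta_*)\le\mathcal E(\theta_*)\le\mathcal E(\theta_t).$$

This proves (9). ■

### A.5. Generalization Error Bound

**Proof of Theorem 4** We show that $f_\theta$ has another parameterization with a small product of layer norms.

If $U$ is the layer index, then $\theta[U]=\theta$, and (5) gives $\langle v,\theta\rangle=LG$. Let $1_{\ge l}$ be the indicator of the nodes in layers $l,\dots,L$. Since $0\le V\le1$,

$$\|W_l\|_F^2=\langle\theta,\theta[1_{\ge l}]\rangle=LG+\sum_j\big(1_{\ge l}(j)-V_j\big)Q_j\le L\Lambda^2+D=:B.$$

Put $\tau=\Lambda\sqrt{L/B}$, and let $\lambda=1+V/\tau$ on all nodes. The weights $\tilde w_{ji}=w_{ji}\lambda_j/\lambda_i$ compute $(1+1/\tau)f_\theta$.

We have $\lambda_j/\lambda_i\le1+|V_j-V_i|/\tau$. Writing $v_l$ for the part of $v$ in layer $l$, this gives $\|\tilde W_l\|_F\le\sqrt B+\|v_l\|/\tau$. Also $\sum_l\|v_l\|\le\sqrt L\Lambda$. By the inequality of arithmetic and geometric means,

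$$\prod_l\|\tilde W_l\|_F\le B^{L/2}(1+1/L)^L\le eB^{L/2}.$$

Dividing the readout by $1+1/\tau$ represents $f_\theta$ with a product of Frobenius norms at most

$$\Pi=e\sqrt L\,\Lambda B^{(L-1)/2}.$$

The layer norms can then be equalized by rescaling. By Golowich et al. (2018, Theorem 1), for inputs in the unit ball, depth-$L$ networks with a $1$-Lipschitz positively homogeneous activation and these layer norms have Rademacher complexity at most

$$\kappa\,\Pi\,\frac{\sqrt{2L\log2}+1}{\sqrt N}\le\frac{2\kappa\sqrt L\,\Pi}{\sqrt N}.$$

The contraction inequality and the standard Rademacher bound show that the generalization gap is at most twice this quantity plus $\sqrt{\log(1/\delta)/(2N)}$. Since $4e<11$, the theorem follows. ■
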